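# Convex symbols and ghost propagators: What the eikonal–transport loss certifies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A microlocal neural operator learns the phase and amplitude of a propagator by minimizing the mean-square residuals of the eikonal and transport equations. We determine when this loss, together with upper and lower bounds on the amplitude, certifies what has been learned. For smooth Fourier multipliers on a periodic cell, the phase is certified if and only if the symbol is convex or concave. The reconstruction is certified if and only if the symbol is affine. For convex symbols, including those with variable coefficients, the phase error is linear in the residuals, and the constant involves no derivative of the learned phase. Every multiplier that is neither convex nor concave has ghosts: generators with exact Cauchy data, loss tending to zero, and amplitude tending uniformly to one, which converge in operator norm to a wrong propagator. For the Airy equation, one ghost is a rigid translation. For a saddle symbol, every smooth multiplier evolution is a ghost. For uniformly convex symbols, the loss also has an explicit positive floor once rays have crossed.

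## 1. Introduction

Residual training is justified when a small loss implies a small error. The microlocal neural operator (MiNO) of N'guessan and Kim (2026) applies it to a phase and an amplitude, which together generate a propagator through an oscillatory integral. Their analysis controls the whole propagator by the loss when the equation is scalar transport. For a symbol that is nonlinear in the covector, their phase estimate contains the exponential of a supremum of second derivatives of the learned phase. The loss does not measure that quantity.

The eikonal residual alone cannot remove this dependence. A sawtooth with suitable slopes solves the eikonal equation almost everywhere and advances at the wrong rate, and rounding its corners costs little in mean square. MiNO, however, has a second residual. Rays pile up at one corner of the usual sawtooth and drain away from the other, and the transport equation turns both events into extreme amplitudes. This suggests a question particular to phase–amplitude learning: *Can the learned amplitude certify the learned phase?*

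It can for convex and concave symbols. The amplitude is nevertheless a poor thing to reconstruct with, since it can oscillate at almost no cost. For all other multipliers the certificate fails, even when the amplitude is uniformly close to its exact value.

**Contributions.**

1. *A classification.* We identify the multipliers for which the loss certifies the phase, and those for which it certifies the reconstruction (Theorem 3.1).
2. *Stability without Hessian bounds.* For convex symbols, bounds on the values of the amplitude replace all control of derivatives of the learned phase (Theorem 3.2). The estimate also gives a loss floor after rays cross (Corollary 3.10).
3. *Ghost propagators.* We construct wrong phases with small residual whose rays nearly preserve volume (Theorem 3.5 and Sec. 4).
4. *The limits of the amplitude.* For every nonaffine multiplier, the reconstruction can shrink by any factor in $(0,1)$ at vanishing loss (Proposition 3.8). For convex symbols with bounded fiber Hessian, local averages of the squared amplitude remain certified (Proposition 3.9).

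Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2. Generators, residuals, and certification

**Problem setting.** Fix $T>0$. Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $R=[0,1]^d$, and write $\|\cdot\|$ for the norm of $L^2(\mathbb T^d)$. A *symbol* is a smooth real function $p(x,\zeta)$ on $\mathbb T^d\times\mathbb R^d$. It is a *multiplier* if it does not depend on $x$. A *window* is a closed cube $K\subset\mathbb R^d$ of positive volume.

A *generator* consists of smooth real functions $\Phi=x\cdot\xi+w$ and $A>0$, with $w$ and $A$ defined on $[0,T]\times\mathbb T^d\times K$, $w|_{t=0}=0$, and $A|_{t=0}=1$. At one fixed label $\xi$, we call such $(w,A)$ a *pair*. A generator or pair is *$M$-bounded* if $M^{-1}\le A\le M$. Periodicity ensures that none of the failures below comes from missing inflow data.

**Residuals and loss.** Spatial derivatives are taken at fixed $\xi$. With $v=\nabla_\zeta p(x,\nabla\Phi)$, the MiNO residuals in half-density form, with zero subprincipal symbol, are
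$$r=\partial_t\Phi+p(x,\nabla\Phi),\qquad s=\partial_tA+v\cdot\nabla A+\tfrac12(\operatorname{div}v)A .$$
Put
$$\mathcal J_\xi=\int_0^T(\|r\|^2+\|s\|^2)\,dt,\qquad \mathcal J=\int_K\mathcal J_\xi\,d\xi,\qquad E_r=\int_0^T\|r\|\,dt,\qquad E_s=\int_0^T\|s\|\,dt.$$
Then $E_r^2+E_s^2\le T\mathcal J_\xi$.

**Reconstruction.** The operator $F_{\Phi,A}(t):L^2(\mathbb R^d)\to L^2(R)$ is
$$F_{\Phi,A}(t)u_0(x)=(2\pi)^{-d/2}\int_Ke^{i\Phi}A\,\widehat u_0(\xi)\,d\xi .$$
Estimating by the Hilbert–Schmidt norm gives
$$\|F_{\Phi,A}(t)-F_{\Phi',A'}(t)\|_{\rm op}\le(2\pi)^{-d/2}\|Ae^{i\Phi}-A'e^{i\Phi'}\|_{L^2(R\times K)}.\tag{1}$$
For a multiplier $p$, the exact generator is $\phi=x\cdot\xi-tp(\xi)$ with amplitude one. We denote its reconstruction by $U_p(t)$.

**Definition 2.1 (Certification).** Let $p$ be a multiplier. Consider all windows $K$, all $M>1$, and all sequences of $M$-bounded generators with $\mathcal J\to0$. The loss *certifies the phase* if always $e^{i\Phi_n(T)}\to e^{i\phi(T)}$ in $L^2(R\times K)$. It *certifies the reconstruction* if always $F_{\Phi_n,A_n}(T)\to U_p(T)$ in operator norm.

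## 3. Theory of certification

### 3.1 Classification of multipliers

**Theorem 3.1 (What the loss certifies).** *Let $p$ be a multiplier in any dimension.*

1. *The loss certifies the phase if and only if $p$ is convex or concave.*
2. *The loss certifies the reconstruction if and only if $p$ is affine.*

The next three subsections give quantitative forms of these assertions.

### 3.2 Residual-to-phase stability for convex symbols

Fix $\xi$, and let $p(x,\zeta)$ be convex in $\zeta$. Let $\phi$ be Lipschitz, with $\phi-x\cdot\xi$ periodic and zero at $t=0$, and let it solve $\partial_t\phi+p(x,\nabla\phi)=0$ almost everywhere. Put $v_*=\nabla_\zeta p(x,\nabla\phi)$. Assume that, for some $\kappa\ge0$ and almost every $t$, we have $\operatorname{div}v_*\le\kappa$ in distributions. Every $C^2$ solution qualifies, as does the viscosity solution of Sec. 3.5.

Write $\eta=\Phi-\phi$ and $\eta_\pm=\max(\pm\eta,0)$.

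**Theorem 3.2 (The amplitude certifies the phase).** *In this setting, every pair with $A\le M$ satisfies, at each $t\le T$,*
$$\|\eta_+\|\le e^{\kappa T/2}E_r,\qquad \|A\min(\eta_-,2)\|\le ME_r+2E_s.\tag{2}$$
*If the pair is $M$-bounded, then*
$$\|e^{i\Phi}-e^{i\phi}\|\le(e^{\kappa T/2}+M^2)E_r+2ME_s.\tag{3}$$

The concave case follows on replacing $(p,\Phi,\xi)$ by $(-p(x,-\zeta),-\Phi,-\xi)$, which preserves $v$, $s$, and $|r|$.

**Corollary 3.3 (Certified propagator).** *For a convex or concave multiplier and an $M$-bounded generator,*
$$\sup_{t\le T}\|F_{\Phi,1}(t)-U_p(t)\|_{\rm op}\le3(2\pi)^{-d/2}M^2\sqrt{T\mathcal J}.$$

The amplitude is used during training and discarded in this reconstruction. The constant is independent of $p$, so it is uniform over the regularized half-wave symbols $\pm(|\zeta|^2+\epsilon^2)^{1/2}$. The example $\Phi=\phi+\epsilon t$, $A=1$ shows that the power of $\mathcal J$ is optimal.

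**Remark 3.4 (The amplitude bounds and the divergence term are needed).** Every nonaffine multiplier has, at some labels, rounded sawtooth phases with a wrong rate and small $r$. To obtain them, take any chord and set $G=0$ in the proof of Lemma 4.3. Solving the transport equation exactly then gives $s=0$, so the loss is not a certificate without amplitude bounds. If the divergence term is omitted from $s$, the choice $A\equiv1$ already gives zero transport residual. The experimental residual of N'guessan and Kim (2026, Appendix E.2) omits that term, so Theorem 3.2 does not apply to it.

### 3.3 Ghost propagators

**Theorem 3.5 (Ghosts for all other multipliers).** *Let $p$ be a multiplier that is neither convex nor concave. There are a window $K$, a smooth function $\tilde p$ with $0<T|\tilde p-p|<\pi$ on $K$, and generators such that*
$$\mathcal J(\Phi_n,A_n)\to0,\qquad \sup|A_n-1|\to0,\qquad \sup|\Phi_n-x\cdot\xi+t\tilde p(\xi)|\to0.\tag{4}$$
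*In particular, $F_{\Phi_n,A_n}(t)\to U_{\tilde p}(t)$ in operator norm, uniformly in $t$.*

*If $p$ is a quadratic polynomial with indefinite Hessian, Eq. (4) can be achieved for every window and every smooth real $\tilde p$.*

**Example 3.6 (Two ghosts).** For $p=\zeta_1\zeta_2$, one may take $\tilde p=0$ or $\tilde p=-p$. The limiting evolution then stands still or runs backward.

For the Airy symbol $p=\zeta^3$, take any $b>0$ and any window $K\subset(-b,b)$. The chord between $\pm b$ has slope $b^2$, whereas $p'(\pm b)=3b^2$. Lemmas 4.3 and 4.5 give Eq. (4) with $\tilde p=b^2\xi$. This ghost translates at speed $b^2$ without dispersion.

**Remark 3.7 (A frozen amplitude behaves differently).** If $p$ is quadratic and $A\equiv1$ exactly, then
$$(-i\partial_t+p(-i\nabla))e^{i\Phi}=(r-is)e^{i\Phi}.$$
Duhamel's formula gives $\|e^{i\Phi}-e^{i\phi}\|\le E_r+E_s$, whatever the signature. For a saddle, Theorem 3.5 shows that every positive tolerance on $|A-1|$ destroys this certificate.

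### 3.4 Collapse and recovery of the amplitude

**Proposition 3.8 (Collapse of the reconstruction).** *Let $p$ be a nonaffine multiplier. There is a window with the following property. For each $\theta\in(0,1)$, there are $M>1$ and $M$-bounded generators with $\mathcal J\to0$, with $\Phi_n\to\phi$ uniformly, and with*
$$F_{\Phi_n,A_n}(T)u_0\to\theta\,U_p(T)u_0\quad\text{in }L^2(R),\qquad\text{for every }u_0\in L^2(\mathbb R^d).$$

Exact Cauchy data therefore exclude a collapse toward the zero solution only for affine multipliers. The collapse is caused by fine oscillations of $A$, which leave local averages of $A^2$ intact.

**Proposition 3.9 (Weak certification of the amplitude).** *In the setting of Theorem 3.2, suppose that $\phi\in C^2$, that $\nabla_\zeta^2p\le\Lambda I$, and that $v_*$ is $\ell$-Lipschitz in $x$. Let $A_*$ be the exact amplitude, and put $\Gamma=1+e^{\kappa T/2}$. If $A\le M$, then for every $t\le T$ and every $1$-Lipschitz $\psi:\mathbb T^d\to[-1,1]$,*
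$$\Big|\int\psi\,(A^2-A_*^2)\,dx\Big|\le2E_s+9E_s^2+2e^{\ell T}(\Lambda TM\Gamma E_r)^{1/2}.$$

For a mollifier $\varrho_h$, duality bounds the $L^1$ norm of $\varrho_h*(A^2-A_*^2)$ by $C\mathcal J_\xi^{1/4}/h$ when $h,\mathcal J_\xi\le1$. Hence $(\varrho_h*A^2)^{1/2}\to A_*$ in $L^2$ whenever $h\to0$ and $\mathcal J_\xi^{1/4}/h\to0$. This supplies a usable amplitude when the exact one is unknown.

### 3.5 A loss floor after rays cross

Suppose that $\nabla_\zeta^2p>0$ and that $p$ is superlinear in $\zeta$. Let $L(x,\dot x)$ be its Legendre transform, and let $\mathcal A_t(y,x)$ be the least $L$-action of a curve in $\mathbb R^d$ from $y$ to $x$ in time $t$. The viscosity solution is
$$\phi(t,x)=\min_y[\xi\cdot y+\mathcal A_t(y,x)].$$

We use the following standard facts (Cannarsa and Sinestrari, 2004, Chs. 5–6). The function $\phi$ is Lipschitz, solves the eikonal equation almost everywhere, and is semiconcave in $x$ uniformly on $[0,T]$. Every curve realizing the minimum is an *exact ray*, meaning the projection of a Hamiltonian trajectory with initial covector $\xi$.

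Define the continuous periodic function
$$\gamma(y)=\min_x[\xi\cdot y+\mathcal A_T(y,x)-\phi(T,x)]\ge0.$$

**Corollary 3.10 (The loss detects ray crossing).** *The viscosity solution satisfies the hypotheses of Theorem 3.2 for some $\kappa$. With $\Gamma=1+e^{\kappa T/2}$, every pair with $A\le M$ obeys*
$$\mathcal J_\xi\ge\frac{\|\min(\gamma,1)\|^2}{4T(1+M^2\Gamma^2)}.$$
*The right side is positive if two distinct exact rays meet before time $T$.*

## 4. Construction of ghost generators

Throughout this section, $p$ is a multiplier. A vector is *rational* if it is nonzero and proportional to an integer vector.

### 4.1 Two ways to fail convexity

**Lemma 4.1 (Inflection or saddle).** *If the restriction of $p$ to each line is convex or concave, then $p$ is convex, concave, or a quadratic polynomial with indefinite Hessian.*

### 4.2 Corrugating a phase

A short wave added to a phase changes the mean velocity of its rays. We use this effect to keep rays from accumulating.

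Fix $\xi$, a rational vector $k$, and $\omega\in\mathbb R$. Let $g(t,x)$ and $G(t,x,\vartheta)$ be smooth and periodic in $x$ and $\vartheta\in\mathbb T$. Write $\langle\cdot\rangle$ for the mean in $\vartheta$. Assume that $g|_{t=0}=0$, that $\langle G\rangle=0$, and that $G=0$ near $t=0$. Set
$$V=\nabla p(\xi+\nabla g+Gk),\qquad W=k\cdot V-\omega,\qquad r_0=\partial_tg-\omega G+p(\xi+\nabla g+Gk).$$
Assume that $W$ never vanishes, and define
$$m=\frac{W^{-1}}{\langle W^{-1}\rangle},\qquad \bar V=\langle mV\rangle.$$
Let $\bar\rho>0$ solve $\partial_t\bar\rho+\operatorname{div}(\bar\rho\bar V)=0$ with $\bar\rho|_{t=0}=1$.

**Lemma 4.2 (Corrugation).** *For small $\lambda>0$ with $k/\lambda\in\mathbb Z^d$, there are pairs satisfying, uniformly,*
$$w=g+O(\lambda),\qquad A^2=\bar\rho m+O(\lambda),\qquad r=r_0+O(\lambda),\qquad s=O(\lambda),$$
*where $m$ and $r_0$ are evaluated at $\vartheta=(k\cdot x-\omega t)/\lambda$.*

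### 4.3 Attainable phase rates

Call $\beta\in\mathbb R$ *attainable at $\xi$* if there are pairs for which $\sup|w+\beta t|$, $\sup|A-1|$, and $\mathcal J_\xi$ are all arbitrarily small. The exact rate $p(\xi)$ is always attainable.

**Lemma 4.3 (Chords with parallel end tangents).** *Let $k$ be rational, let $f(\sigma)=p(\xi+\sigma k)$, and let $a<0<b$. Let $\beta+c\sigma$ be the affine function that agrees with $f$ at $a$ and $b$. If $f'(a)=f'(b)\ne c$, then $\beta$ is attainable at $\xi$.*

Here the rays cross the sawtooth at the same normal speed on both faces. Rounding a corner would trap them, and the corrugation carries them through.

**Lemma 4.4 (Saddles).** *If $p$ is quadratic with indefinite Hessian, every real number is attainable at every label.*

Here a wave in a nearly null direction produces a drift of order one while barely changing the eikonal residual. We tune the drift so that the mean normal speeds on the two faces agree.

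### 4.4 From labels to windows

**Lemma 4.5 (Gluing).** *Let $\tilde p$ be smooth on $K$, and let $M>1$ and $\delta>0$. Suppose that each $\xi\in K$ has an $M$-bounded pair with $\sup|w+t\tilde p(\xi)|<\delta$ and $\mathcal J_\xi<\delta$. Then there is an $M$-bounded generator with*
$$\sup|w+t\tilde p|<\delta,\qquad\mathcal J\le(|K|+1)\delta.$$
*At each label outside a set of measure at most $\delta$, its amplitude is the amplitude of one of the given pairs.*

## 5. Discussion and conclusions

### 5.1 Applicability and scope

The classification gives different guidance in each of three regimes.

| Multiplier | Example | Phase | Reconstruction |
|---|---|---|---|
| Affine | advection | certified | certified |
| Nonaffine, convex or concave | Schrödinger, regularized half-wave | certified | certified after replacing $A$ by $1$ |
| Neither convex nor concave | Airy, hyperbolic Schrödinger | not certified | not certified, even after replacing $A$ by $1$ |

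In the middle regime, the certificate requires keeping the divergence term and bounding the amplitude. The parameterization $A=\exp(\log M\cdot\tanh(t\alpha))$, with $\alpha$ a network, imposes both the bounds and the Cauchy datum. Appendix C records the limitations.

### 5.2 Conclusions

For a convex symbol, exact rays bound the phase error from above and learned rays bound it from below. A bounded amplitude with small transport residual ensures that the learned rays sample the whole domain. Without convexity or concavity, rays can sample the domain almost uniformly and still carry a wrong phase.

## Appendix A. Related work

**Residual estimates.** The closest results are Theorems 4.1 and 4.9 of N'guessan and Kim (2026). The first needs an $L^\infty$ bound on the divergence of a velocity built from the learned phase. The second treats scalar transport, and its constant-coefficient case is the affine implication in Theorem 3.1.

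Lin and Tadmor (2001) prove $L^1$ stability for convex Hamilton–Jacobi equations when the approximations are uniformly semiconcave. Basti and Camilli (2026) use that mechanism for monotone schemes. Our bound on $\eta_+$ is the half of their argument that uses only the exact solution. What is new in Theorem 3.2 is that the other half needs no semiconcavity of the approximation, only the amplitude bound and the transport residual. Pairing a Hamilton–Jacobi equation with a continuity equation is itself familiar from Benamou and Brenier (2000) and the adjoint method of Evans (2010).

**Selection of solutions.** Esteve-Yagüe, Tsai and Osher (2026) and Jimenez et al. (2026) show that small residuals need not select the viscosity solution. Bokanowski, Esteve-Yagüe and Tsai (2026) restore selection by using the residual of a monotone scheme. Issa (2024) shows that semiconcavity fails to select for a nonconvex Hamiltonian. These works concern the scalar equation, whereas our counterexamples must also satisfy the transport equation with an almost constant amplitude. Gosse and James (2002) study the coupled system after imposing the viscosity solution, and their densities may concentrate.

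**Oscillatory constructions.** Lemma 4.2 is a standard two-scale expansion. Its use follows the corrugation idea of Nash (1954), and the wave-induced mean velocity is a Stokes drift. Corners that rays cross are analogous to undercompressive shocks (LeFloch, 2002). Lemma 4.1 is an elementary relative of the classical description of doubly ruled surfaces. We know of no earlier version of Theorems 3.1 and 3.5.

## Appendix B. Proofs

### B.1 Estimates for convex symbols

Fix $\xi$. Let $X_t$ be the flow of $v$, and put
$$B(t,y)=A(t,X_ty)\,(\det\nabla X_t(y))^{1/2}.$$
Then $B(0)=1$. Liouville's formula and a change of variables give, for every $f$,
$$\|\partial_tB\|=\|s\|,\qquad\|(f\circ X_t)B\|=\|fA\|.\tag{B.1}$$

*Proof of Theorem 3.2.* We have $r=\partial_t\eta+p(x,\nabla\Phi)-p(x,\nabla\phi)$. Convexity therefore gives, almost everywhere,
$$\partial_t\eta+v_*\cdot\nabla\eta\le r\le\partial_t\eta+v\cdot\nabla\eta.\tag{B.2}$$
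Multiply the first inequality by $2\eta_+$. Since $\eta_+^2$ is Lipschitz and nonnegative, it may be tested against $\operatorname{div}v_*\le\kappa$, by mollification. This yields
$$\frac d{dt}\|\eta_+\|^2\le\kappa\|\eta_+\|^2+2\|r\|\,\|\eta_+\|.$$
Gronwall's inequality proves the first bound in Eq. (2).

Each $X_t$ is a diffeomorphism. Hence, for almost every $y$, the function $\eta$ is differentiable and Eq. (B.2) holds at $(t,X_ty)$ for almost every $t$. The function $f(t,y)=\min(\eta_-,2)(t,X_ty)$ then satisfies $f(0,y)=0$ and $\partial_tf\le|r|\circ X_t$. It follows that
$$\partial_t(fB)\le(|r|\circ X_t)B+2|\partial_tB|.$$
Integrating in time and applying Minkowski's inequality and Eq. (B.1) proves the second bound.

Finally, $|e^{i\eta}-1|\le\eta_++\min(\eta_-,2)$ and $1\le MA$ give Eq. (3). ∎

*Proof of Corollary 3.3.* Here $v_*$ is constant, so $\kappa=0$. The right side of Eq. (3) is at most
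$$\big((1+M^2)^2+4M^2\big)^{1/2}(T\mathcal J_\xi)^{1/2}\le3M^2(T\mathcal J_\xi)^{1/2}.$$
Square, integrate over $K$, and use Eq. (1). ∎

The next two proofs use the set of good rays and the excess action,
$$Y=\Big\{y:\int_0^T|\partial_tB|\,dt\le\tfrac12\Big\},\qquad \mathcal E(y)=\eta(T,X_Ty)-\int_0^Tr(t,X_ty)\,dt.$$
By Eq. (B.2), $\mathcal E\ge0$. On $Y$ we have $B\ge\frac12$, so $\|f\circ X_t\|_{L^2(Y)}\le2M\|f\|$. Chebyshev's inequality and Eq. (2) now give
$$|Y^c|\le4E_s^2,\qquad\|\mathcal E\|_{L^2(Y)}\le2M\Gamma E_r.\tag{B.3}$$

*Proof of Proposition 3.9.* A convex function $f$ with Hessian at most $\Lambda I$ satisfies
$$f(\zeta')-f(\zeta)-\nabla f(\zeta)\cdot(\zeta'-\zeta)\ge\frac{|\nabla f(\zeta')-\nabla f(\zeta)|^2}{2\Lambda}.$$
The second inequality in Eq. (B.2) thus improves by $|v-v_*|^2/(2\Lambda)$, and
$$\int_0^T|v-v_*|^2(t,X_ty)\,dt\le2\Lambda\mathcal E(y).$$
If $X_t^*$ is the flow of $v_*$, Gronwall's inequality gives $|X_t-X_t^*|\le e^{\ell T}(2\Lambda T\mathcal E)^{1/2}$.

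The density $A_*^2$ is the image of Lebesgue measure under $X_t^*$, so
$$\int\psi(A^2-A_*^2)\,dx=\int\psi(X_t)(B^2-1)\,dy+\int[\psi(X_t)-\psi(X_t^*)]\,dy.$$
Since $\|B-1\|\le E_s$, the first term has modulus at most $E_s(2+E_s)$. By Eq. (B.3), the second has modulus at most $8E_s^2+e^{\ell T}(4\Lambda TM\Gamma E_r)^{1/2}$. ∎

*Proof of Corollary 3.10.* The spatial mollifications $\phi_h$ have bounded gradients and satisfy $\nabla^2\phi_h\le CI$. Hence
$$\operatorname{div}[\nabla_\zeta p(x,\nabla\phi_h)]=\operatorname{tr}p_{x\zeta}+\operatorname{tr}(p_{\zeta\zeta}\nabla^2\phi_h)\le\kappa$$
for a fixed $\kappa\ge0$. This inequality passes to the limit.

Along a learned ray, $\frac d{dt}\Phi(t,X_t)=r+L(X_t,\dot X_t)$. Taking $x=X_Ty$ in the definition of $\gamma$ gives $\gamma\le\mathcal E$. By Eq. (B.3),
$$\|\min(\gamma,1)\|\le2M\Gamma E_r+2E_s,$$
and Cauchy–Schwarz gives the stated bound.

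Suppose now that $\gamma\equiv0$. Every $y$ then starts a minimizing curve on $[0,T]$, which must be its exact ray. If two exact rays meet at $t_0<T$, both realize $\phi(t_0,\cdot)$ at the meeting point. Following the first until $t_0$ and the second afterward gives another minimizer, hence an exact ray. The two rays therefore have the same position and velocity at $t_0$, and so coincide. ∎

### B.2 Inflections and saddles

*Proof of Lemma 4.1.* Suppose that $p$ is neither convex nor concave, and put $H=\nabla^2p$.

*Step 1: $H$ is indefinite somewhere.* Otherwise, there are nonempty open sets $O_\pm$ on which $\pm H$ is nonzero and positive semidefinite. Fix $\zeta_+\in O_+$, and choose $\zeta_-\in O_-$ with $\zeta_--\zeta_+\notin\ker H(\zeta_+)$. Move $\zeta_+$ slightly so that also $\zeta_--\zeta_+\notin\ker H(\zeta_-)$. Along the line through these points, the second derivative takes both signs, a contradiction.

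*Step 2: null lines are affine.* Let $H(\zeta)$ be indefinite and $n^TH(\zeta)n=0$. An indefinite form has no local extremum, so $n$ is a limit both of positive vectors and of negative vectors. On the corresponding lines through $\zeta$, the function $p$ is convex and concave, respectively. Thus $p$ is affine on the whole line $\zeta+\mathbb Rn$.

*Step 3: $\nabla^3p(\zeta)=0$ at such a point.* A plane spanned by a positive and a negative vector has a basis of null vectors $n,n'$ with $n^TH(\zeta)n'\ne0$. The implicit function theorem gives a smooth $\nu(\tau)$, with $\nu(0)=0$, such that $n+\nu(\tau)n'$ is null at $\zeta+\tau n'$. By Step 2, for small $\tau$ and all real $\sigma$,
$$p\big(\zeta+\tau n'+\sigma(n+\nu n')\big)=p(\zeta+\tau n')+\sigma(n+\nu n')\cdot\nabla p(\zeta+\tau n').$$
Differentiating at $\tau=0$ gives
$$(1+\sigma\nu'(0))\,[\partial_{n'}p(\zeta+\sigma n)-\partial_{n'}p(\zeta)]=\sigma\,n^TH(\zeta)n'.$$
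If $\nu'(0)\ne0$, the choice $\sigma=-1/\nu'(0)$ is contradictory. Hence $\nu'(0)=0$, and therefore $\partial_n^2\partial_{n'}p(\zeta)=0$. Step 2 also gives $\partial_n^3p(\zeta)=0$.

Exchanging $n$ and $n'$ shows that the cubic form $\nabla^3p(\zeta)$ vanishes on the plane. It thus vanishes on the open set of positive vectors, and is zero.

Consequently, $H$ is locally constant wherever it is indefinite. If $H(\zeta_0)$ is indefinite, the set $\{H=H(\zeta_0)\}$ is open and closed, so $p$ is quadratic. ∎

### B.3 Corrugation and attainable rates

*Proof of Lemma 4.2.* Put $\Psi=\int_0^\vartheta G$, which is periodic, and let $w=g+\lambda\Psi$. All profiles are evaluated at $\vartheta=(k\cdot x-\omega t)/\lambda$. Then $r=r_0+O(\lambda)$. The velocity has a smooth profile
$$V+\lambda V_1+O(\lambda^2),\qquad V_1=\nabla^2p(\xi+\nabla g+Gk)\nabla_x\Psi,$$
and the remainder is $O(\lambda^2)$ together with its derivatives in $(t,x,\vartheta)$.

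For $\rho=\rho_0+\lambda\rho_1$, the chain rule gives
$$\partial_t\rho+\operatorname{div}(\rho v)=\lambda^{-1}\partial_\vartheta(\rho_0W)+N+\partial_\vartheta(\rho_1W+\rho_0\,k\cdot V_1)+O(\lambda),$$
where $N=\partial_t\rho_0+\operatorname{div}_x(\rho_0V)$ is computed at fixed $\vartheta$.

Take $\rho_0=\bar\rho m$. Then $\rho_0W$ is independent of $\vartheta$, and $\langle N\rangle=0$ by the equation for $\bar\rho$. The periodic profile
$$\rho_1=-W^{-1}\Big(\int_0^\vartheta N+\rho_0\,k\cdot V_1\Big)$$
cancels the terms of order one.

Near $t=0$, we have $m=1$, $N=0$, and $V_1=0$, so $\rho|_{t=0}=1$. For small $\lambda$, $\rho$ is bounded below by a positive constant. Set $A=\sqrt\rho$, and use $2As=\partial_t\rho+\operatorname{div}(\rho v)$. ∎

**Sawtooth and cutoff.** Let $a<0<b$ and $\mu>0$. Choose a smooth $\varsigma:\mathbb T\to[0,1]$ that equals $0$ or $1$ outside a set $I$ of measure at most $\mu$, with $\int\varsigma^2=-a/(b-a)$. A mollified indicator of an interval of suitable length will do. Define the periodic function $S$ by
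$$S(0)=0,\qquad S'=a+(b-a)\varsigma^2.$$
Then $|S|\le b-a$.

Also fix $\chi=\chi_0^2$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,\frac12]$, and equals one on $[1,\infty)$.

*Proof of Lemma 4.3.* Put $v_0=f'(a)$, and fix a small $\delta>0$. Constants $C$ depend only on $f,a,b,\chi,T$.

*Step 1: the profile.* Let $\varrho$ be a smooth probability density on $\mathbb T$ supported in $[-\delta,\delta]$. For $\sigma\in[a,b]$, set
$$Z(\sigma,\vartheta)=a+(b-a)\int_0^{(\sigma-a)/(b-a)}\varrho(\vartheta-\vartheta')\,d\vartheta'.$$
Then $Z\in[a,b]$, $\langle Z\rangle=\sigma$, $Z(a,\cdot)=a$, and $Z(b,\cdot)=b$. Each $Z(\sigma,\cdot)$ equals $a$ or $b$ outside a set of measure at most $4\delta$. Hence
$$|\langle f'(Z)\rangle-v_0|\le C\delta.$$

Take $\omega=1/\delta$ and the sawtooth with $\mu=\delta^3$. For $\epsilon>0$ with $k/\epsilon\in\mathbb Z^d$, and for $\tau=\tau_0\epsilon$, put
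$$z=\frac{k\cdot x-ct}\epsilon,\qquad g=-\beta t+\epsilon\chi S(z),\qquad G=\chi\,[Z(S'(z),\vartheta)-S'(z)].$$
Here $\chi$ is evaluated at $t/\tau$. We have $\nabla g+Gk=\chi Zk$, so $W=f'(\chi Z)-\omega$ does not vanish and $|m-1|\le C\delta$.

*Step 2: the density.* The field $\bar V$ depends only on $(t,z)$, and $k\cdot\bar V=h(\chi,S'(z))$. The function $h$ is smooth on $[0,1]\times[a,b]$, is independent of $\tau_0$ and $\epsilon$, and satisfies $|h(1,\cdot)-v_0|\le C\delta$. Along integral curves of $\bar V$,
$$\dot z=\frac{h-c}\epsilon,\qquad\frac d{dt}\log\bar\rho=-\frac1\epsilon\,\partial_z[h(\chi,S'(z))].$$
Choose $\tau_0>0$ with $\tau_0\|\partial_\sigma h\|_\infty\|S''\|_\infty\le\delta$. Then $|\log\bar\rho|\le\delta$ for $t\le\tau$.

For $t\ge\tau$, the two equations show that $\bar\rho\,(h-c)$ is constant along each curve. Since $v_0\ne c$, we obtain $|\bar\rho-1|\le C\delta$ on all of $[0,T]$, uniformly in $\epsilon$.

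*Step 3: the residual.* We have
$$r_0=-\beta-c\chi S'+\tau_0^{-1}\chi'S-\omega G+f(\chi Z).$$
For $t\ge\tau$ and $z\notin I$, this equals $f(S')-\beta-cS'=0$. For $t\ge\tau$ and $z\in I$, it is bounded by $C/\delta$. For $t\le\tau$, it is bounded by $C(\delta^{-1}+\tau_0^{-1})$.

The map $x\mapsto z$ sends Haar measure on $\mathbb T^d$ to Haar measure on $\mathbb T$. Therefore
$$\int_0^T\!\!\int\sup_\vartheta r_0^2\,dx\,dt\le C\delta+C(\delta^{-1}+\tau_0^{-1})^2\tau_0\epsilon.$$
Choose $\epsilon$ small, and then $\lambda$ small in Lemma 4.2. All three quantities in the definition of attainability are then $O(\delta)$. ∎

*Proof of Lemma 4.4.* Write $H=\nabla^2p$. The substitution
$$(w,A)\mapsto\big(w(t,x-t\nabla p(\xi))-tp(\xi),\ A(t,x-t\nabla p(\xi))\big)$$
reduces the problem to $p=\frac12\zeta^TH\zeta$ and $\xi=0$. Replacing $(H,w)$ by $(-H,-w)$ preserves $s$ and $|r|$. The rate zero is exact, so we may assume $\beta>0$. Fix $\delta\in(0,\frac12)$, and put $\delta_0=\delta^2/(8\beta)$.

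*Step 1: the directions.* Choose a rational $n$ with $n^THn=2\beta$. Since $H$ is indefinite, there is $n'$ with $n^THn'=0$ and $n'^THn'=-2\beta$. Start from $(n+\varkappa n')/(2\beta)$ with $\varkappa>1$ close to one, perturb its direction, and rescale. This gives a rational $k$ with
$$k^THn=1,\qquad Q:=k^THk<0,$$
and with $|Q|$ as small as we wish. Put $\omega=1+|Q|/\delta_0$.

*Step 2: the profile.* Take the sawtooth with $(a,b)=(-1,1)$, so that $S'=2\varsigma^2-1$. For $n/\epsilon\in\mathbb Z^d$, set
$$z=\frac{n\cdot x}\epsilon,\qquad g=-\beta t+\epsilon\chi S(z),\qquad\sigma=\chi S'(z),\qquad W_0=\sigma-\omega,$$
with $\chi$ evaluated at $t/\epsilon$. Then $\nabla g=\sigma n$, $W_0<0$, and $0<Q/W_0\le\delta_0$. Define
$$\nu=4\beta\chi\varsigma^2\frac Q{W_0}\in[0,\delta^2/2],\qquad\alpha=\sqrt{\nu(2-\nu)}\le\delta.$$
The function $\alpha$ is smooth because $\sqrt\nu=2\chi_0\varsigma\sqrt{\beta Q/W_0}$ is smooth. Also $\sqrt{1-\alpha^2}=1-\nu$.

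Let
$$P_\alpha(\vartheta)=\frac{\sqrt{1-\alpha^2}}{1+\alpha\cos2\pi\vartheta},\qquad G=\frac{W_0}Q(P_\alpha-1).\tag{B.4}$$
The Poisson kernel $P_\alpha$ has mean one, so $\langle G\rangle=0$. Moreover, $|P_\alpha-1|\le1$ for $\alpha\le\frac12$.

*Step 3: the density.* Here $V=H(\sigma n+Gk)$. Hence
$$W=W_0+QG=W_0P_\alpha\ne0,\qquad m=1+\alpha\cos2\pi\vartheta.$$
Since $mP_\alpha=1-\nu$, we get $\langle mG\rangle=-\nu W_0/Q=-4\beta\chi\varsigma^2$. Thus
$$n\cdot\bar V=2\beta\sigma+\langle mG\rangle=-2\beta\chi.$$
The field $\bar V$ depends only on $(t,z)$, so $\operatorname{div}\bar V=\epsilon^{-1}\partial_z(n\cdot\bar V)=0$. Therefore $\bar\rho\equiv1$ and $|\bar\rho m-1|\le\delta$.

*Step 4: the residual.* Expanding the quadratic form gives
$$r_0=\beta(\sigma^2-1)+\chi'S+W_0G+\tfrac12QG^2.$$
Let $t\ge\epsilon$ and $z\notin I$. If $S'=-1$, then $G=0$ and $r_0=0$. If $S'=1$, then $W_0=Q/\delta_0$ and $|G|\le1/\delta_0$, so $|r_0|\le2|Q|/\delta_0^2$.

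The remaining set has space–time measure at most $T\mu+\epsilon$. On it, $r_0$ is bounded by a constant that depends on $\beta,\delta,Q$ but not on $\mu$ or $\epsilon$. Choose first $|Q|\le\delta\delta_0^2$, then $\mu$ and $\epsilon$ small, and finally $\lambda$ small in Lemma 4.2. ∎

### B.4 Passage to propagators

*Proof of Lemma 4.5.* For a fixed pair, both strict inequalities persist at nearby labels. By compactness, $K$ splits into finitely many cubes $K_j$, each with a single pair $(w_j,A_j)$ that satisfies them throughout $K_j$.

Choose smooth $\psi_j:K\to[0,1]$, compactly supported in the interior of $K_j$, and set
$$w=-t\tilde p+\sum_j\psi_j(w_j+t\tilde p),\qquad A=1+\sum_j\psi_j(A_j-1).$$
The Cauchy data and the uniform bounds hold by convex combination. The residuals contain no $\xi$-derivative, so they are bounded independently of the choice of cutoffs. It suffices to make the measure of $\{\sum_j\psi_j\ne1\}$ small enough. ∎

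*Proof of Theorem 3.5.* If $p$ is an indefinite quadratic, apply Lemma 4.4, and then Lemma 4.5 with $\delta\to0$ and $M\to1$.

Otherwise, Lemma 4.1 gives a line on which the second derivative of $f(\sigma)=p(\xi_0+\sigma k)$ takes both signs. This condition is open, so $k$ may be taken rational. There are $\sigma_1<\sigma_2<\sigma_3$ such that $f'(\sigma_2)$ is strictly above both $f'(\sigma_1)$ and $f'(\sigma_3)$, or strictly below both. We treat the first case. The second follows by reversing the inequalities.

By Sard's theorem, choose a regular value $v_0$ of $f'$ with
$$\max\{f'(\sigma_1),f'(\sigma_3)\}<v_0<f'(\sigma_2).$$
Let $(a,b)$ be the component of $\{f'>v_0\}$ containing $\sigma_2$. Then $f'(a)=f'(b)=v_0$ and $f''(a)f''(b)\ne0$, and the chord has slope $c>v_0$. Just to the right of $a$, the chord differs from $f$ by a nonzero amount smaller than $\pi/T$. Move $\xi_0$ to such a point of the line.

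The implicit function theorem gives smooth functions $a(\xi)<0<b(\xi)$ near $\xi_0$ with
$$k\cdot\nabla p(\xi+a(\xi)k)=k\cdot\nabla p(\xi+b(\xi)k)=v_0.$$
Let $\tilde p(\xi)$ be the value at $\sigma=0$ of the corresponding chord. On a small window, the chord slope still exceeds $v_0$ and $0<T|\tilde p-p|<\pi$. Lemmas 4.3 and 4.5 give Eq. (4), and Eq. (1) gives convergence in operator norm. ∎

*Proof of Proposition 3.8.* Choose $k\in\mathbb Z^d$ and a window on which $Q=k^T\nabla^2p(\xi)k$ does not vanish.

With $P_\alpha$ as in Eq. (B.4), the mean $\langle\sqrt{P_\alpha}\rangle$ is continuous in $\alpha\in[0,1)$ and equals one at $\alpha=0$. It tends to zero as $\alpha\to1$, because $\sqrt{P_\alpha}$ is bounded in $L^2$ and tends to zero almost everywhere. Choose $\alpha$ with $\langle\sqrt{P_\alpha}\rangle=\theta$, and fix $M>((1+\alpha)/(1-\alpha))^{1/4}$.

At each label, apply Lemma 4.2 with
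$$g=-tp(\xi),\qquad G=\epsilon\chi(t/T)\cos2\pi\vartheta,\qquad\omega=k\cdot\nabla p(\xi)-\epsilon Q/\alpha.$$
Taylor's formula gives
$$W=\frac{\epsilon Q}\alpha\big(1+\alpha\chi\cos2\pi\vartheta+O(\epsilon)\big),\qquad m=P_{\alpha\chi}+O(\epsilon),\qquad r_0=O(\epsilon).$$
The field $\bar V$ is independent of $x$, so $\bar\rho\equiv1$. Taking first $\epsilon$ and then $\lambda$ small gives $M$-bounded pairs for which $\mathcal J_\xi$, $\sup|w+tp(\xi)|$, and $|\int A(T)\,dx-\theta|$ are arbitrarily small.

Lemma 4.5 now gives $M$-bounded generators with $\mathcal J\to0$, with $w_n\to-tp$ uniformly, and with
$$b_n(\xi):=\int_{\mathbb T^d}(A_ne^{iw_n})(T,x,\xi)\,dx\longrightarrow\theta e^{-iTp(\xi)}\quad\text{in }L^2(K).$$

Replace $x$ by $x+N\xi$ in $w_n$ and $A_n$. This preserves the loss, the Cauchy data, and the uniform bounds. For fixed $n$, expand the smooth function $A_ne^{iw_n}$ in its Fourier series in $x$. As $N\to\infty$, the Riemann–Lebesgue lemma removes every nonzero mode from the reconstruction. By dominated convergence, the reconstruction of each $u_0$ tends in $L^2(R)$ to
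$$(2\pi)^{-d/2}\int_Ke^{ix\cdot\xi}b_n(\xi)\widehat u_0(\xi)\,d\xi.$$
Choose $N=N_n$ so that the difference is below $1/n$ for the first $n$ members of a dense sequence in $L^2(\mathbb R^d)$. The operators are uniformly bounded, so the claimed convergence holds for every $u_0$. ∎

*Proof of Theorem 3.1.* For the first assertion, Eq. (3) integrated over $K$ gives sufficiency, and Theorem 3.5 gives necessity.

If $p$ is affine, then $v$ is constant, and
$$(\partial_t+v\cdot\nabla)\eta=r,\qquad(\partial_t+v\cdot\nabla)(A-1)=s.$$
Thus $\|Ae^{i\Phi}-e^{i\phi}\|\le E_r+E_s$, and Eq. (1) certifies the reconstruction. If $p$ is not affine, Proposition 3.8 excludes certification, since $U_p(T)\ne0$. ∎

## Appendix C. Limitations

The necessity statements concern multipliers. For variable coefficients, we prove only the positive results. The ghost window in Theorem 3.5 depends on the symbol, and we do not classify individual labels. We do not claim that the constants in Proposition 3.9 or Corollary 3.10 are sharp.

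All statements concern the continuous loss. That loss is continuous in the $C^2$ topology, so the counterexamples persist in any network family dense in that topology. They need increasingly fine oscillations, and nothing here shows that gradient descent finds them.

## References

- Basti, A., Camilli, F., 2026. $L^p$ error estimates for numerical approximation of convex Hamilton–Jacobi equations. arXiv:2512.24051.
- Benamou, J.-D., Brenier, Y., 2000. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* 84.
- Bokanowski, O., Esteve-Yagüe, C., Tsai, R., 2026. Solving Hamilton–Jacobi equations by residual minimization of monotone finite-difference discretizations. arXiv:2601.21764.
- Cannarsa, P., Sinestrari, C., 2004. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser.
- Esteve-Yagüe, C., Tsai, R., Osher, S., 2026. When does least-squares residual minimization solve a differential equation? arXiv:2609.35716.
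- Evans, L.C., 2010. Adjoint and compensated compactness methods for Hamilton–Jacobi PDE. *Arch. Ration. Mech. Anal.* 197.
- Gosse, L., James, F., 2002. Convergence results for an inhomogeneous system arising in various high frequency approximations. *Numer. Math.* 90, 721–753.
- Issa, V., 2024. Uniqueness of semi-concave weak solutions for Hamilton–Jacobi equations. arXiv:2402.07665.
- Jimenez, R., et al., 2026. Low residuals, wrong value: Learning the viscosity solution of Hamilton–Jacobi–Isaacs equations with PINNs. arXiv:2610.27193.
- LeFloch, P.G., 2002. *Hyperbolic Systems of Conservation Laws: The Theory of Classical and Nonclassical Shock Waves.* Birkhäuser.
- Lin, C.-T., Tadmor, E., 2001. $L^1$-stability and error estimates for approximate Hamilton–Jacobi solutions. *Numer. Math.* 87.
- Nash, J., 1954. $C^1$ isometric imbeddings. *Ann. of Math.* 60.
- N'guessan, G.L.R., Kim, B.J., 2026. MiNO: Cotangent-bundle propagator learning for PDEs. arXiv:2608.15187.
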